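# The Exact Worst-Case Risk of $L_2$ Boosting With Constraints in Additive Models

Claude

*Autonomous unpublished manuscript*

$L_2$Boost with constraints ($L_2$WCBoost) is a classification algorithm that truncates its fit to $[-1,1]$ after every iteration. We determine how large its misclassification risk can be in a correctly specified model. The learner is a stump or a componentwise cubic smoothing spline, the regression function is additive, the predictors take finitely many values and are unrestricted in number, and the sample size tends to infinity. Ordinary $L_2$Boost then reaches the Bayes risk $R$. For $L_2$WCBoost, the sharp bound on the risk after many iterations is $3R-4R^2$ for $R\le1/4$ and $3/8+\{1/32-(R-3/8)^2\}^{1/2}$ for $R\ge1/4$. The algorithm can therefore end up worse than guessing. Under classification noise of constant rate $\rho$, the sharp bound is $\min\{3\rho-4\rho^2,(1-\rho+2\rho^2)/2\}$, and neither shrinkage nor any stopping rule lowers it. The lower bounds come from a construction in which rare subpopulations steer the greedy algorithm along a prescribed path.

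KEY WORDS: Bayes risk; Classification noise; Early stopping; Greedy algorithm; Multiaccuracy; Stumps.

## 1. INTRODUCTION

Boosting with squared error loss is among the best understood forms of boosting. Bühlmann and Yu (2003) studied its rates of convergence with smoothing spline learners. Consistency results for greedy learners followed (Zhang and Yu 2005; Bühlmann 2006).

For responses in $\{-1,1\}$, Bühlmann and Yu also introduced a variant, $L_2$WCBoost, which truncates the current fit to $[-1,1]$ after each update. It did slightly better overall than $L_2$Boost in their two-class examples, and they used it for their classification simulations and multiclass data. It is still in use (Bian, Yi, and He 2026). Their theorems, however, are about the untruncated algorithm.

Truncation moves every fitted value toward both the response and the regression function, so it looks harmless. But it also takes the fit out of the linear span of the learners, and later iterations may be unable to bring it back. We ask what this can cost, in the sense in which Cover and Hart (1967) answered the question for the nearest-neighbor rule: given the Bayes risk, what is the largest possible limiting risk?

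For stumps and componentwise cubic smoothing splines, in additive models with finitely valued predictors of unrestricted dimension, we obtain three large-sample results:

1. The worst-case limiting risk is an explicit function of the Bayes risk $R$, consisting of a parabolic and a circular arc. It exceeds $1/2$ for $1/4<R<1/2$, and its maximum is $(3+\sqrt2)/8\approx.552$.
2. Under classification noise of constant rate $\rho$, the worst case is a second explicit function, with a phase transition at $\rho=1/5$. With 10% noise the risk can approach 26%, and with 20% noise it can approach 44%.
3. Shrinkage changes neither function. Stopping at the best iteration leaves the second function unchanged, and also the first wherever it is at most $1/2$.

The closest earlier work is in learning theory. Feldman (2010) used a truncated update for agnostic boosting. He noted that by itself it guarantees only twice the optimal error, and added "balancing" steps to remove the factor. Truncated updates are also used to produce *multiaccurate* predictors, whose residuals are orthogonal to a given class (Hébert-Johnson, Kim, Reingold, and Rothblum 2018). Casacuberta, Gopalan, Kanade, and Reingold (2025) showed that multiaccuracy yields correlation $2\alpha-1$ with the labels when the class achieves $\alpha>1/2$. For $\alpha=1/2$ they exhibited a multiaccurate predictor that is useless for classification.

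Our upper bound $3R-4R^2$ is an orthogonality argument of the same kind. Such arguments do not show which multiaccurate predictors the algorithm can reach, and they give the wrong curve at high noise. What is new here is a further restriction imposed by the dynamics, together with a proof that greedy least squares fitting attains the resulting bounds. Long and Servedio (2010) showed that classification noise can defeat convex potential boosters. In their example the learners cannot represent the regression function. In ours they can, and the untruncated algorithm is consistent.

Section 2 describes the algorithm, and Section 3 states the worst-case theorems. Section 4 gives the restrictions behind the upper bounds and the construction behind the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2. $L_2$ BOOSTING WITH CONSTRAINTS

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be iid copies of $(Y,X)\in\{-1,1\}\times\mathbb R^d$, and put $f(x)=\mathbb E[Y|X=x]$. We assume the following.

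(A) The predictor $X$ takes finitely many values, and on them $f(x)=\sum_{j=1}^d f_j(x_j)$.

With $\operatorname{sign}(0)=1$, the risk of a function $F$ is

$$L(F)=\mathbb P[\operatorname{sign}F(X)\ne Y]=R+\mathbb E\big[|f|\,\mathbf 1_{[\operatorname{sign}F\ne\operatorname{sign}f]}\big],\qquad R=\frac{1-\mathbb E|f|}{2}.\tag{1}$$

For an estimated $F$, the training data are held fixed in (1).

The learner is either a least squares stump or a cubic smoothing spline in one predictor with a fixed positive penalty. In both cases it selects the candidate with the smallest residual sum of squares, and ties may be broken in any way. On binary predictors the two learners coincide, because a straight line fits the two group means without penalty. We allow a shrinkage factor $0<\nu\le1$ (Friedman 2001). The original algorithm has $\nu=1$.

**$L_2$WCBoost algorithm**

*Step 1 (initialization).* Let $\hat F_0$ be $\nu$ times the learner's fit to the responses.

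*Step 2 (refitting).* For $m\ge1$, apply the learner to the residuals $Y_i-\hat F_{m-1}(X_i)$, and add $\nu$ times the fit to $\hat F_{m-1}$.

*Step 3 (truncation).* Truncate the sum to $[-1,1]$ to obtain $\hat F_m$. Return to step 2 with the next $m$.

Omitting step 3 gives $L_2$Boost.

The proofs use an operator form of the algorithm. Let $Q$ be a probability measure and $g$ a function with values in $[-1,1]$. Let $\mathfrak S$ be a family of symmetric operators on $L_2(Q)$ with $0\le\mathcal S\le I$, and let $V$ be the closed span of their ranges. Starting from $F_{-1}=0$, choose $\mathcal S_m\in\mathfrak S$ to minimize $\|(I-\mathcal S)(g-F_{m-1})\|$, and set

$$F_m=F_{m-1}+\nu\mathcal S_m(g-F_{m-1})-c_m.\tag{2}$$

Here $c_0=0$, and for $m\ge1$ the function $c_m$ is the amount removed by truncation.

Let $P$ be the distribution of $X$ and $P_n$ its empirical version, and let $f_n(x)$ be the mean response at $x$. Then $L_2$WCBoost is (2) with $(Q,g)=(P_n,f_n)$. Under (A), $(P_n,f_n)\to(P,f)$ almost surely. Once every support point has been observed, $V$ is the space of additive functions for either learner. We may also compute $P_n$ and $f_n$ on a finer finite space of which $X$ is a function, since this does not change the fits.

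## 3. THE WORST-CASE RISK IN TWO-CLASS PROBLEMS

The results of this section hold for both learners. In the lower bounds of Theorems 1–3, neither the distribution nor the required sample size depends on $\nu$ or on the treatment of ties.

### 3.1 Arbitrary Noise

Define

$$W(R)=\begin{cases}3R-4R^2,&0\le R\le1/4,\\[2pt] \dfrac38+\sqrt{\dfrac1{32}-\Big(R-\dfrac38\Big)^2},&1/4\le R\le1/2.\end{cases}$$

**Theorem 1.**

a. Under (A), almost surely,
$$\limsup_{n\to\infty}\ \limsup_{m\to\infty}L(\hat F_m)\le W(R).$$

b. Let $0<R_0<1/2$ and $\varepsilon>0$. There is a distribution satisfying (A), with binary predictors and $|R-R_0|\le\varepsilon$, such that almost surely, for all large $n$,
$$\liminf_{m\to\infty}L(\hat F_m)\ge W(R_0)-\varepsilon.$$

Thus $W$ is the smallest continuous function for which part a holds. For $L_2$Boost the corresponding limit is $R$ (see Section 4.1), so the whole difference is due to truncation.

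### 3.2 Classification Noise

Now suppose that a deterministic label is flipped with probability $\rho$, independently of $X$:

(N) $|f(X)|=1-2\rho$ for a constant $0<\rho<1/2$.

Then $R=\rho$. Define

$$W_0(\rho)=\rho+(1-2\rho)\min\Big\{2\rho,\frac{1-\rho}2\Big\}=\begin{cases}3\rho-4\rho^2,&\rho\le1/5,\\ (1-\rho+2\rho^2)/2,&\rho\ge1/5.\end{cases}$$

**Theorem 2.**

a. Under (A) and (N), Theorem 1a holds with $W_0(\rho)$ in place of $W(R)$.

b. Let $0<\rho<1/2$ and $\varepsilon>0$. There is a distribution with binary predictors, satisfying (A) and (N) with this $\rho$, such that almost surely, for all large $n$,
$$\liminf_{m\to\infty}L(\hat F_m)\ge W_0(\rho)-\varepsilon.$$

Table 1 lists some values. The function $W_0$ is not monotone: it decreases slightly between $1/5$ and $1/4$.

*Table 1. Worst-Case Limiting Risks, Computed From the Formulas*

| Bayes risk | .05 | .10 | .20 | .25 | .30 | .375 |
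|---|---|---|---|---|---|---|
| Classification noise, $W_0$ | .140 | .260 | .440 | .438 | .440 | .453 |
| Arbitrary noise, $W$ | .140 | .260 | .440 | .500 | .535 | .552 |

### 3.3 Early Stopping and Fixed Dimension

In practice $m$ is chosen from the data. The next result covers every such choice.

**Theorem 3.** The distribution in Theorem 2b can be chosen so that almost surely, for all large $n$,
$$\inf_{m\ge0}L(\hat F_m)\ge W_0(\rho)-\varepsilon.$$
For every $0<R_0<1/2$ and $\varepsilon>0$, there is also a distribution satisfying (A), with binary predictors and $|R-R_0|\le\varepsilon$, for which the same statement holds with the bound $\min\{W(R_0),1/2\}-\varepsilon$.

For stumps the cap at $1/2$ is necessary, because $\hat F_0$ has training error at most $1/2$.

The dimension of these examples grows rapidly as $\varepsilon\to0$. For the original algorithm, however, the factor 3 at low noise already occurs in a fixed dimension.

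**Theorem 4.** Let $\nu=1$ and $\varepsilon>0$. For every sufficiently small $\rho$, there is a distribution with 36 binary predictors, satisfying (A) and (N), such that almost surely, for all large $n$, $\inf_{m\ge0}L(\hat F_m)\ge(3-\varepsilon)\rho$.

## 4. UNDERSTANDING THE EFFECT OF TRUNCATION

### 4.1 Two Restrictions on the Limit

Put $\theta(\ell)=(1+\ell)/(3-\ell)$ for $0\le\ell\le1$.

**Proposition 1.** Consider iteration (2), with norms and inner products in $L_2(Q)$.

a. If $|T|\le1$ and $\mathcal S_m(g-T)=0$, then $\|F_m-T\|\le\|F_{m-1}-T\|$.

b. For every $v\in V$, $\langle F_m-g,v\rangle\to0$.

c. If $|g|\le\ell\le1$, then $\lim_m\|F_m-g\|^2\le\theta(\ell)\|g\|^2+\operatorname{dist}(g,V)$.

Part a is the familiar Fejér monotonicity of projection methods (Bauschke and Combettes 2011). Part b holds for $L_2$Boost as well. Its iterates stay in $V$, so under (A) they converge to the projection of $f_n$ on $V$. This projection tends to $f$, and hence $L_2$Boost reaches the Bayes risk.

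Part c produces the phase transitions. When $g\in V$, any error that survives must have been created by truncation. But each truncation also lowers the squared error, of which only $\|g\|^2$ is available.

**Proposition 2.** Let $|F_k|\le1$ and $\theta\le1$. Suppose that, in $L_2(P)$,
$$\langle F_k-f,f\rangle\to0,\qquad\limsup_k\|F_k-f\|^2\le\theta\|f\|^2.$$
Then $\limsup_kL(F_k)\le W(R)$. If (N) holds and $\theta=\theta(1-2\rho)$, then $\limsup_kL(F_k)\le W_0(\rho)$.

Neither proposition uses finite support. The upper bounds therefore also apply to the population iteration, $(Q,g)=(P,f)$, under any distribution with $f\in V$ for which a best learner exists at every step.

### 4.2 Steering by Rare Subpopulations

Suppose that a rare subpopulation, which we call a *lever*, belongs to every set in a large family of small sets. The algorithm can remove a common mean residual on these sets by moving the fit on the lever, with almost no effect elsewhere. Once that fit reaches the boundary of $[-1,1]$, the rest of the population has to move instead. The family thus imposes a linear *inequality* on the main population. Since greedy selection postpones very small sets, we can impose such inequalities in a chosen order.

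Moving iterates along a curve by many small projections is an idea used by Hundal (2004) for alternating projections. Here the constraints have to be generated by stumps in a correctly specified model.

Let $(\Omega_0,P_0)$ be a finite probability space of *types*, with inner product $\langle\cdot,\cdot\rangle_0$. Let $0<\ell<1$, and let $\varphi:\Omega_0\to(0,1)$ take values that are rational multiples of $\ell$. These will be the values of $|f|$. Consider a path of margins $z_0=0,z_1,\dots,z_K:\Omega_0\to(-1,1)$, and write

$$u_j=z_{j+1}-z_j,\qquad b_j=\langle\varphi-z_j,u_j\rangle_0,\qquad w=z_K-\varphi.$$

Call the path *admissible* if, for all $0\le j,k<K$,

$$\langle u_j,u_k\rangle_0\ge0,\qquad b_j>0,\qquad\langle w,u_j\rangle_0\le\frac{1+\ell}{1-\ell}\,b_j,\qquad\langle w,\varphi\rangle_0=0.\tag{3}$$

**Construction**

*Step 1 (directions).* Put $\kappa_j=b_j/(1-\ell)$, and choose rational-valued functions $v_j$ close to $u_j/\kappa_j$. If $u_j$ is proportional to an integer vector, take $v_j$ proportional to $u_j$. Choose a positive integer $D$ such that all $Dv_j$ and $D\varphi/\ell$ are integer valued. Then choose large integers $N_0<\dots<N_K$.

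*Step 2 (levers).* Add types $\tau_0,\dots,\tau_{K-1}$ with weights $D/N_j$, and set $\varphi(\tau_j)=\ell$. Draw a type $\omega$ according to these weights and $P_0$, normalized by $Z=1+\sum_{j<K}D/N_j$. Independently draw $G$ uniformly from $\{-1,1\}$ and each $U_j$ uniformly from $\{0,\dots,N_j-1\}$, $0\le j\le K$. Given these variables, let $Y$ have mean $f=G\varphi(\omega)$.

*Step 3 (predictors).* For $j<K$, let $M_j$ equal $Dv_j$ on $\Omega_0$, $N_j$ at $\tau_j$, and 0 at the other levers. Let $M_K=D\varphi/\ell$ on all types. The predictors of *stage* $j$, $0\le j\le K$, are

$$X_{j,i,\sigma}=\mathbf 1_{[\,(i-U_j)\bmod N_j\ <\ \sigma GM_j(\omega)\,]},\qquad0\le i<N_j,\quad\sigma=\pm1.$$

For large $N_0$ we have $|M_j|\le N_j$, and so

$$\sum_{i,\sigma}\sigma X_{j,i,\sigma}=GM_j(\omega),\qquad\mathbb E[X_{j,i,\sigma}|G,\omega]=\frac{(\sigma GM_j(\omega))_+}{N_j}.\tag{4}$$

Taking $j=K$ shows that $f$ is linear in the predictors. Hence $f=\mathbb E[Y|X]$, and (A) holds.

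Write $\mathbb E_0$ for expectation given $\omega\in\Omega_0$, and put $\Psi_k(F)=\mathbb E_0[(GF-z_k(\omega))^2]$. Let $k(m)$ be the highest stage selected in iterations $0,\dots,m$.

**Theorem 5 (Steering).** For every admissible path and every $\varepsilon>0$, the $v_j$ and $N_j$ can be chosen so that $\mathbb P[\omega\notin\Omega_0]\le\varepsilon$ and the following holds. Almost surely, for all large $n$, simultaneously for all $\nu\in(0,1]$ and all ways of breaking ties,

$$\Psi_{k(m)}(\hat F_m)\le\sum_{j<K}\|u_j\|_0^2+\varepsilon\qquad\text{for every }m\ge0,$$

and $\Psi_K(\hat F_m)$ satisfies the same bound for all large $m$.

The sum is small when the path is a fine subdivision of a smooth curve. The extremal examples use two types and a circular arc.

## 5. DISCUSSION AND CONCLUDING REMARKS

Our results are worst-case and asymptotic, and they are compatible with the good empirical performance reported for $L_2$WCBoost. For the two learners considered and under (A), they support the following conclusions.

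1. The guarantees for $L_2$Boost cannot be transferred to $L_2$WCBoost. Their exact replacements are the curves $W$ and $W_0$.
2. The excess risk persists with unlimited data. Shrinkage does not remove it, and under classification noise early stopping does not reduce its worst case.
3. Orthogonality of the residuals explains the worst case only at low noise. Beyond $R=1/4$, or $\rho=1/5$, the dynamics impose a stronger restriction.
4. If fitted values in $[-1,1]$ are wanted, truncating only the final output of $L_2$Boost is safe, because it leaves the classifier unchanged.

We have not determined the corresponding curves for a fixed dimension, for larger trees, or for more than two classes.

## APPENDIX: PROOFS

### Proof of Proposition 1

For part a, the difference from $T$ before truncation is $(I-\nu\mathcal S_m)(F_{m-1}-T)$. The operator is a contraction, and truncation cannot increase the distance to $T$.

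Put $e_m=F_m-g$ and $s_m=\langle e_{m-1},\mathcal S_me_{m-1}\rangle^{1/2}$. Then $\|e_m+c_m\|^2\le\|e_{m-1}\|^2-\nu s_m^2$. Where $c_m\ne0$ we have $F_m=\operatorname{sign}c_m$, so $e_mc_m\ge(1-\ell)|c_m|$. Thus $\|e_m\|$ is nonincreasing, and

$$\|e_m\|^2+\nu\sum_{k\le m}s_k^2+2(1-\ell)\sum_{k\le m}\|c_k\|_1\le\|g\|^2.\tag{A.1}$$

The selection rule maximizes $\langle e_m,(2\mathcal S-\mathcal S^2)e_m\rangle$, and $\mathcal S\le2\mathcal S-\mathcal S^2\le2\mathcal S$. Hence

$$\langle e_m,\mathcal Se_m\rangle\le2s_{m+1}^2\qquad\text{for all }\mathcal S\in\mathfrak S.\tag{A.2}$$

Since $s_m\to0$ and $\|e_m\|\le1$, this gives part b.

For part c, take the inner product of $e_m=-g-\nu\sum_{k\le m}\mathcal S_ke_{k-1}-\sum_{k\le m}c_k$ with $e_m$. For $m\ge1$ we have $|e_m|\le1+\ell$, so (A.2) and the Cauchy–Schwarz inequality give

$$\|e_m\|^2\le|\langle e_m,g\rangle|+\sqrt2\,s_{m+1}\sum_{k\le m}s_k+(1+\ell)\sum_{k\le m}\|c_k\|_1.$$

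By part b, the upper limit of the first term is at most $\operatorname{dist}(g,V)$. The second term tends to 0 along a subsequence, because $\sum_{k\le m}s_k=O(\sqrt m)$ and $\liminf ms_m^2=0$; this device is due to Jones (1987). Multiply by $2(1-\ell)$, use (A.1), and pass to the limit along the subsequence to obtain

$$(3-\ell)\lim_m\|e_m\|^2\le(1+\ell)\|g\|^2+2(1-\ell)\operatorname{dist}(g,V).$$

Part c follows. ∎

### Proof of Proposition 2

The case $f=0$ is trivial. Otherwise put $e=F_k-f$ and $\Gamma=\{fF_k\le0\}$. Take a subsequence along which the risk tends to its upper limit and the quantities

$$q=P(\Gamma),\quad x=\mathbb E|f|\mathbf 1_\Gamma,\quad y=\mathbb E|f|\mathbf 1_{\Gamma^c},\quad A=\mathbb Ef^2\mathbf 1_\Gamma,\quad B=\mathbb Ef^2\mathbf 1_{\Gamma^c},\quad t=\mathbb E\,ef\mathbf 1_{\Gamma^c}$$

converge. Use the same letters for their limits. Then $x+y=1-2R$, and by (1) the limiting risk is at most $R+x$.

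On $\Gamma$ we have $ef\le-f^2$, and everywhere $ef\le|f|-f^2$. Because $\mathbb E\,ef\to0$, it follows that $A\le t\le y-B$. Also $\mathbb Ee^2\mathbf 1_\Gamma\ge\mathbb Ef^2\mathbf 1_\Gamma$. Together with the Cauchy–Schwarz inequality on $\Gamma^c$, this gives $AB+t^2\le\theta(A+B)B$. Therefore

$$A+B\le y,\qquad A\le\theta B.\tag{A.3}$$

The first inequality gives $y\ge\mathbb Ef^2\ge(1-2R)^2$, that is, $R+x\le3R-4R^2$.

Now let $R\ge1/4$. If $y>1/4$, then $x<y$ and $R+x<1/2\le W(R)$. If $y\le1/4$, we claim that

$$2x^2+2y^2\le y.\tag{A.4}$$

We have $x^2\le qA$, $y^2\le(1-q)B$, and $A\le B$. For $q\ge1/2$, the left side of (A.4) is at most $A+B-(2q-1)(B-A)\le y$. For $q<1/2$, we have $2x^2\le A\le y/2$ and $2y^2\le y/2$. This proves (A.4). Substituting $y=1-2R-x$ turns it into

$$(R-3/8)^2+(R+x-3/8)^2\le1/32,$$

so $R+x\le W(R)$.

Under (N), put $a=1-2\rho$. Then $A=a^2q$, $B=a^2(1-q)$, $x=aq$, and $y=a(1-q)$. The inequalities (A.3) become $q\le1-a=2\rho$ and $q\le(1+a)/4=(1-\rho)/2$. ∎

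### Proof of Theorems 1a and 2a

Fix a sample sequence with $(P_n,f_n)\to(P,f)$. For large $n$, we have $f\in V$, and the $L_2(P_n)$ distance from $f_n$ to $V$ tends to 0. Apply Proposition 1 with $\ell=\max|f_n|$, which tends to $\max|f|$.

For each $n$, choose $m_n\ge1$ so large that parts b (with $v=f$) and c hold at $m_n$ up to an error $1/n$, and such that $L(\hat F_{m_n})\ge\limsup_mL(\hat F_m)-1/n$. The functions $\hat F_{m_n}$ satisfy the assumptions of Proposition 2 with $\theta=\theta(\max|f|)$. ∎

### Proof of Theorem 5

We work on the finite space of values of $(\omega,G,U_0,\dots,U_K)$. The predictors are binary, so the learner is a stump and all iterates lie in $[-1,1]$. Put $\eta=\varepsilon/(3K+2)$ and $\hat F_{-1}=0$.

*Choice of directions.* For $j\le k\le K$ with $j<K$, conditions (3) give

$$-\frac{1+\ell}{1-\ell}\,b_j\le-\langle w,u_j\rangle_0\le\langle\varphi-z_k,u_j\rangle_0\le b_j.$$

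Equivalently, $|\ell+\langle\varphi-z_k,u_j/\kappa_j\rangle_0|\le1$. Because $\ell<1$, shrinking $u_j/\kappa_j$ slightly makes this strict. We can therefore choose the rational $v_j$ so that

$$\max|\kappa_jv_j-u_j|\le\eta/8,\qquad|\ell+\langle\varphi-z_k,v_j\rangle_0|<1\quad(j\le k\le K).\tag{A.5}$$

Fix these $v_j$ and $D$. For any function $t$ of the type, $\mathbb E[Gt]=0$, and (4) gives

$$\mathbb E[Gt\,X_{j,i,\sigma}]=\frac{\sigma\,\mathbb E[tM_j]}{2N_j},\qquad\text{where}\quad\mathbb E[tM_j]=\frac DZ\{\langle t,v_j\rangle_0+t(\tau_j)\}\ \text{ if }j<K.\tag{A.6}$$

*Comparison functions.* Define $T_k=f+Gt_k(\omega)$, $0\le k\le K$, as follows. On $\Omega_0$, let $t_k=z_k-\varphi$ for $k<K$, and $t_K=w+\xi\varphi$. At the levers, let $t_k(\tau_j)=-\langle t_k,v_j\rangle_0$ for $j\le k$, and $t_k(\tau_j)=0$ for $j>k$.

The number $\xi$ is chosen so that $\mathbb E[t_K\varphi]=0$. Because $\langle w,\varphi\rangle_0=0$, this is the linear equation

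$$\xi\|\varphi\|_0^2=\ell\sum_{j<K}\frac D{N_j}\langle w+\xi\varphi,v_j\rangle_0.$$

For large $N_0$ it has a solution $\xi=O(1/N_0)$. By (A.5), $|T_k|<1$ everywhere when $N_0$ is large. By (A.6), $T_k-f$ is $P$-orthogonal to all stumps of stages $0,\dots,k$.

To pass to the sample, put

$$T_k'=f_n+\frac P{P_n}(T_k-f),\tag{A.7}$$

where $P/P_n$ is the ratio of point masses. Then $T_k'-f_n$ is $P_n$-orthogonal to the same stumps. Also $T_k'\to T_k$, so $|T_k'|\le1$ for large $n$. Let $\Phi_k(F)=\|F-T_k'\|^2_{L_2(P_n)}$. By Proposition 1a, an iteration that selects a stage at most $k$ does not increase $\Phi_k$.

The levers have total probability $O(1/N_0)$. Fix $N_0$ so large that this probability is at most $\varepsilon$, that $Z\le2$, and that, whatever the later $N_j$, for all large $n$,

$$|\Phi_k(F)-\Psi_k(F)|\le\eta\qquad\text{for all }k\text{ and all }|F|\le1.\tag{A.8}$$

*Advancing along the path.* For $j<K$, call a function with $|F|\le1$ *$j$-balanced* if

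$$|\mathbb E[(F-f)GM_j]|\le\eta/(8\kappa_j).$$

The expectation equals

$$\frac DZ\big\{\mathbb E_0[(GF-\varphi)v_j]+\mathbb E[GF-\ell\,|\,\omega=\tau_j]\big\},$$

and the second term in braces is at most $1-\ell$. A $j$-balanced $F$ therefore satisfies $\kappa_j\mathbb E_0[(GF-\varphi)v_j]\ge-b_j-\eta/4$. By (A.5) and the definition of $b_j$,

$$\mathbb E_0[(GF-z_j)u_j]\ge-\eta/2.$$

Expanding the square gives $\Psi_{j+1}(F)\le\Psi_j(F)+\|u_j\|_0^2+\eta$. By (A.8),

$$\Phi_{j+1}(F)\le\Phi_j(F)+\|u_j\|_0^2+3\eta\qquad\text{if }F\text{ is }j\text{-balanced}.\tag{A.9}$$

*Order of selection.* Let $r=f_n-\hat F_{m-1}$, and let bars, variances, and covariances refer to $P_n$. The stump on a set $A$ lowers the mean squared residual by

$$\bar r^{\,2}+\operatorname{cov}(r,\mathbf 1_A)^2/\operatorname{var}(\mathbf 1_A).$$

By (4), a set $A=\{X_{k,i,\sigma}=1\}$ satisfies $P_n(A)\le C/N_k$ for large $n$, where $C$ does not depend on $N_0,\dots,N_K$. We may assume that $C/N_0\le1/2$. Since $|r-\bar r|\le4$, the second term in the display is then at most $32C/N_k$.

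If such an $A$ is selected, every predictor thus has squared covariance at most $8C/N_k$ with $r$. Summing as in (4), we obtain for $j<k$

$$|\operatorname{cov}(r,GM_j)|\le2N_j(8C/N_{j+1})^{1/2}.$$

Choose $N_1,\dots,N_K$ successively so that the right side is at most $\eta/(16\kappa_j)$. As $n\to\infty$, $\operatorname{cov}(f_n-F,GM_j)\to\mathbb E[(f-F)GM_j]$ uniformly over $|F|\le1$. Hence, for all large $n$, whenever iteration $m$ selects stage $k$, the function $\hat F_{m-1}$ is $j$-balanced for every $j<k$. None of the requirements on $n$ involves $m$, $\nu$, or the ties.

*Induction.* Put $k(-1)=0$. We claim that for all $m\ge-1$,

$$\Phi_{k(m)}(\hat F_m)\le\eta+\sum_{j<k(m)}(\|u_j\|_0^2+3\eta).$$

For $m=-1$ this follows from $\Psi_0(0)=0$ and (A.8). If $k(m)>k(m-1)$, apply (A.9) to $\hat F_{m-1}$ for $k(m-1)\le j<k(m)$. In every case, iteration $m$ does not increase $\Phi_{k(m)}$. This proves the claim, and (A.8) gives the first assertion.

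By Proposition 1b, the empirical covariances tend to 0 as $m\to\infty$. Thus $\hat F_m$ is eventually $j$-balanced for all $j<K$. Applying (A.9) for $k(m)\le j<K$ gives the second assertion. ∎

### Proof of Theorems 1b, 2b, and 3

Take $\Omega_0=\{1,2\}$, $P_0(2)=q\in(0,1)$, and $\varphi=(\varphi_1,\varphi_2)$, with $\varphi_1,\varphi_2$ rational multiples of $\ell$. Put $R_1=(1-\mathbb E_0\varphi)/2$, and suppose that

$$q\varphi_2^2<(1-q)\min\{\varphi_1(1-\varphi_1),\ \theta(\ell)\varphi_1^2\}.\tag{A.10}$$

We show that, up to arbitrarily small errors, the Bayes risk can be made $R_1$ and the limiting risk at least $R_1+q\varphi_2$. If $\varphi_1=\varphi_2$, we obtain this lower bound at every iteration.

*The arc.* For small $\gamma\ge0$, let $w$ be the vector orthogonal to $\varphi$ with second coordinate $-\varphi_2-\gamma$. Put $h=(1,-1)$, and let $z^\circ$ be either $0$ or $\gamma h$. Choose $\lambda$ so that $o=\varphi-\lambda w$ is equidistant from $z^\circ$ and $\varphi+w$ in the norm $\|\cdot\|_0$.

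At $\gamma=0$, direct calculation and (A.10) give

$$0<w_1=\frac{q\varphi_2^2}{(1-q)\varphi_1}<1-\varphi_1,\qquad\frac{\|w\|_0^2}{\|\varphi\|_0^2}=\frac{q\varphi_2^2}{(1-q)\varphi_1^2}<\theta(\ell),$$

and therefore

$$\lambda=\frac12\Big(\frac{\|\varphi\|_0^2}{\|w\|_0^2}-1\Big)>\frac{1-\ell}{1+\ell}.\tag{A.11}$$

Join $z^\circ$ to $\varphi+w$ by the shorter arc of the circle centered at $o$. At $\gamma=0$, its endpoints relative to $o$ are $-\varphi+\lambda w$ and $(1+\lambda)w$. Both coordinates in the orthogonal basis $(\varphi,w)$ therefore increase along the arc. Its points are $\alpha\varphi+\beta w$ with $\alpha,\beta\in[0,1]$, so it lies in $(-1,1)^2$. The monotonicity, this inclusion, and the inequality in (A.11) persist for small $\gamma>0$.

Subdivide the arc. Its chords $u_j$ lie in the quadrant spanned by $\varphi$ and $w$, so their mutual inner products are nonnegative. Since $\|z_{j+1}-o\|_0=\|z_j-o\|_0$,

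$$b_j=\lambda\langle w,u_j\rangle_0+\|u_j\|_0^2/2.$$

By (A.11), the chords satisfy (3).

*The limiting risk.* Take $z^\circ=0$ and fix a small $\gamma>0$. The subdivided arc is admissible, and $z_K(2)=-\gamma$. Whenever $z_k(2)\le-\gamma$, Markov's inequality and (1) give

$$L(F)\ge R+\mathbb P[\omega\in\Omega_0]\,\varphi_2\{q-\Psi_k(F)/\gamma^2\}.\tag{A.12}$$

A fine subdivision makes $\sum\|u_j\|_0^2$ arbitrarily small. Theorem 5 and (A.12) with $k=K$ give the claimed limiting risk. The Bayes risk differs from $R_1$ by at most $\mathbb P[\omega\notin\Omega_0]$.

*Every iteration.* Let $\varphi_1=\varphi_2=a$. Take $z^\circ=\gamma h$, and precede the arc by the segment from $0$ to $\gamma h$, divided into $K_0$ equal steps.

Condition (A.10) implies $q<(1+\ell)/4<1/2$. At $\gamma=0$ we thus have

$$0<\langle w,h\rangle_0=2aq<\frac{1+\ell}{1-\ell}\,a(1-2q)=\frac{1+\ell}{1-\ell}\langle\varphi,h\rangle_0.$$

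For small $\gamma$, the new increments therefore lie in the same quadrant and satisfy (3). The whole path is admissible.

Both endpoints of the arc now have second coordinate $-\gamma$, whereas that of $o$ is positive. The shorter arc and the center lie on opposite sides of the chord, so $z_k(2)\le-\gamma$ for all $k\ge K_0$. With a fine subdivision, Theorem 5 and (A.12) handle all $m$ with $k(m)\ge K_0$.

If $k(m)<K_0$, all stages used so far have $v_j$ proportional to $h$. On $\{\omega\in\Omega_0\}$, the fit $\hat F_m$ then depends only on $G'=Gh(\omega)$ and the $U_j$. Under $\mathbb E_0$ these variables are independent of $\omega$. Hence

$$\mathbb E_0[f\operatorname{sign}\hat F_m]=a\,\mathbb E_0[h]\,\mathbb E_0[G'\operatorname{sign}\hat F_m]\le a(1-2q).$$

The risk given $\omega\in\Omega_0$ is thus at least $R_1+aq$, as required.

*Choice of parameters.* For Theorem 2b and the first part of Theorem 3, take $\varphi_1=\varphi_2=\ell=1-2\rho$. Then (N) holds exactly, and (A.10) reads $q<\min\{2\rho,(1-\rho)/2\}$. Let $q$ approach this bound.

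Next take $\varphi_1=\varphi_2=a=1-2R_0$ and $q<\min\{2R_0,1/2\}$. Condition (A.10) holds when $\ell$ is a rational multiple of $a$ close enough to 1. As $q$ approaches its bound, $R_0+aq$ approaches $\min\{W(R_0),1/2\}$. This proves the rest of Theorem 3, and Theorem 1b for $R_0\le1/4$.

For $R_0>1/4$, put $x=W(R_0)-R_0$ and $y=1-2R_0-x$. Equality holds in (A.4), and $0<y<1/4$. Take $\varphi_1=1/2$, $q=1-2y$, and $\varphi_2=x/q$. Then

$$q\varphi_2^2=(1-q)/4,\qquad0<\varphi_2<1/2,\qquad R_1=R_0,\qquad R_1+q\varphi_2=W(R_0).$$

Decrease $\varphi_2$ slightly to a rational number, and take a rational $\ell$ close to 1. Then (A.10) holds, which completes Theorem 1b. ∎

### Proof of Theorem 4

Fix a small $\zeta>0$, put $\delta=\rho^{2/3}$, and let $\rho\to0$. Define

$$(t_1,\dots,t_5)=(-1,\,-1,\,1+3\zeta,\,-1-\zeta,\,1-\zeta),\qquad\beta_j=t_j-\operatorname{sign}t_j.$$

Each support point has a class $G=\pm1$, and $f=(1-2\rho)G$. There are three kinds of points:

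- Three rare points $r_1,r_2,r_3$ have classes $+,+,-$ and mass $p=\frac23(1-2\zeta)\rho$ each.
- Group $j$, $1\le j\le5$, has three points of each class, with *sizes* $3,3,2$. A point of size $k$ has mass $k(1+G\beta_j)2^{-j}\delta$.
- Two points $x_+,x_-$ of classes $+,-$ share the remaining mass in the ratio $2:1$.

The predictors are the indicators of the 30 individual group points and of sets $A_0,\dots,A_5$. The set $A_0$ contains $x_+,r_1,r_2$ and the groups with $t_j<0$. For $j\ge1$, the set $A_j$ contains group $j$, the point $r_3$, and either $r_1$ (for $j=3,4$) or $r_2$ (for $j=1,2,5$). Outside the groups, $G=2\cdot\mathbf 1_{A_0}-1$, so (A) holds.

The following estimates hold once $(P_n,f_n)$ is sufficiently close to $(P,f)$. Call the reduction in mean squared residual the *gain*. Iteration 0 selects $A_0$, whose gain tends to 1 while all others tend to $1/9$. It gives the values $\pm1+O(\delta)$.

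We claim that the next 35 iterations use each remaining predictor once. Inductively, each of them moves the points outside the selected set by $O(\delta)$. The residuals at $x_\pm$ thus stay $O(\delta)$, and the gain of $A_0$ is $O(\delta^2)$. The gains belonging to group $j$, in units of $2^{-j}\delta$ and up to errors $O(\zeta)+o(1)$, are as follows:

- Initially $A_j$ has gain 16, and each individual point has gain at most 12. So $A_j$ comes first, and it adds $t_j+o(1)$ on $A_j$.
- Afterward, an uncorrected point of size $k$ has gain $k$, and a corrected point has gain 0. Points of size 3 therefore precede those of size 2.
- While a point of size 3 remains, the gain of $A_j$ is at most $6^2/16<3$. After that it is at most $2^2/16<2$.

When a group is finished, all its gains are $o(\delta)$. This proves the claim.

Because of the factors $2^{-j}$, the sets $A_1,\dots,A_5$ are used in this order. Up to $o(1)$, the truncated values at $(r_1,r_2,r_3)$ are successively

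$$(1,1,-1),\ (1,0,-1),\ (1,-1,-1),\ (1,-1,3\zeta),\ (-\zeta,-1,-1+2\zeta),\ (-\zeta,-\zeta,\zeta).$$

Define $T$ by letting $T-f$ equal $-(1+\zeta)G$ at the rare points, $2(1+\zeta)p/P(x_+)$ at $x_+$, $-(1+\zeta)p/P(x_-)$ at $x_-$, and 0 on the groups. Then $T-f$ is orthogonal to every stump. Moreover,

$$|T(x_\pm)|=1-2\rho+2\rho(1+\zeta)(1-2\zeta)(1+o(1))<1,$$

and $|T|<1$ elsewhere. Form $T'$ as in (A.7).

The squared distance from $\hat F_{35}$ to $T'$ is $O(\delta^2)+o(\rho)=o(\rho)$. By Proposition 1a it never increases. Each rare point has mass of order $\rho$, so all three remain misclassified from the use of $A_5$ onward. Before that, the positive points of group 5 are misclassified, and their mass is of order $\delta\gg\rho$. Hence, for every $m$,

$$L(\hat F_m)\ge\rho+3p(1-2\rho)=\rho\{1+2(1-2\zeta)(1-2\rho)\}.$$

This is at least $(3-\varepsilon)\rho$ for small $\zeta$ and $\rho$. ∎
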